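# Regret Minimization against Temporary Adversaries with Hidden Turnover

Claude

*Autonomous unpublished manuscript*

## Abstract

An organization that audits temporary staff faces a series of adversaries, each of whom reacts only to what she sees during her own stay. Blocki, Christin, Datta and Sinha model this by a *$k$-adaptive adversary*, who forgets the past every $k+1$ rounds, and their algorithm changes strategy in step with her. We ask what happens when the defender cannot see the turnover. The best known guarantee then has order $T^{2/3}$, whereas a defender who knows the dates can achieve order $\sqrt T$.

We determine the minimax regret, up to logarithmic factors, in repeated games of imperfect information with $N$ experts and stays of at most $K$ rounds. If all but $r$ stays have the same unknown length, it is
$$\sqrt{KT}\,\bigl(N^{1/2}+N^{1/3}r^{1/6}\bigr),$$
and an efficient algorithm attains it. If the turnover calendar is only known to lie in a list of size $e^H$, it is
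$$\min\bigl\{\sqrt{KT}\,(N(N+H))^{1/4},\ (KN)^{1/3}T^{2/3}\bigr\}$$
for the worst list.

## 1 Introduction

A defender who learns by experiment has to change his strategy, and an adversary who notices a change may exploit it. Consider a hospital that audits an account used by a contractor. The contractor replaces the person behind the account every few weeks. A new audit plan introduced on the day of a replacement has no side effects, because the newcomer never saw the old plan. The same change in the middle of a stay may affect behavior for the rest of that stay.

Blocki et al. [1] introduced $k$-adaptive regret for such settings. Their algorithm chooses its block length so that strategies change exactly when the adversary forgets. But the contractor need not report replacements, and some people leave off schedule. Nor can the hospital simply read the dates off its payoffs, which may vary arbitrarily over time. *How much does the defender lose by not knowing when the adversary forgets?*

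He could ignore the turnover and use only the fact that nobody remembers more than $K$ rounds. This gives regret $\tilde O((KN)^{1/3}T^{2/3})$ [2], and the exponent $2/3$ is optimal for general adversaries of bounded memory [3]. Table 1 shows how much better he can do.

| What the defender knows | Minimax total regret, up to logarithms | Source |
|---|---|---|
| The calendar | $\sqrt{KNT}$ | blocking [1] with Exp3 [4] |
| The adversary is $k$-adaptive for some $k<K$ | $\sqrt{KNT}$ | Theorems 1, 4 |
| The same, except for $r$ irregular stays | $\sqrt{KT}(N^{1/2}+N^{1/3}r^{1/6})$ | Theorems 1, 4 |
| A list of $e^H$ calendars (worst list) | $\min\{\sqrt{KT}(N(N+H))^{1/4},(KN)^{1/3}T^{2/3}\}$ | Theorems 2, 3 |

*Table 1: Regret minimization with hidden turnover.*

So hiding $k$ costs only logarithmic factors, even with $N$ irregular stays. The rate $T^{2/3}$ is reached only when $r$ approaches $T/K$.

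The algorithms rest on two ideas. First, the defender can time a change of plan so that any harm it causes becomes evidence against the wrong calendars. Second, he can experiment in bursts, during which the calendar is unlikely to shift. Bursts give noisy estimates when payoffs are volatile. We design them so that the same volatility earns a profit, which pays for more bursts.

## 2 Related Work

Our benchmark is the policy regret of Arora, Dekel and Tewari [2]. Their batching method is the best previous result we know that applies to a hidden calendar. Cesa-Bianchi, Dekel and Shamir [5] and Dekel, Ding, Koren and Peres [3] proved $T^{2/3}$ lower bounds for switching costs and bounded memory. Our hardness results reduce from [3]. Liu et al. [6] recently studied adaptive opponents who never restart.

Regret $\sqrt T$ is known for some special kinds of memory. In the blinded bandit of Dekel, Hazan and Koren [7], a switch hides the feedback but costs nothing. With composite anonymous feedback [8], past actions contribute additively. In tallying bandits [9], losses are time-invariant functions of recent action counts. Our adversaries may react arbitrarily within a stay. From [7, 8] we borrow the use of randomly placed observation periods together with a slowly changing learner.

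Claim 4 is a form of the cycle lemma [10]. We also use Fixed Share [11] and log-barrier mirror descent [12]. Paying for exploration with negative regret goes back at least to Agarwal et al. [13]. Zhang [14] doubles a learning rate when auxiliary learners have gained enough, which resembles our rule for phases. Claim 3 handles limited independence by bounding with a polynomial, as in [15]. To our knowledge, the calendar test and the duels of Section 7 are new.

## 3 Preliminaries

We consider repeated games of imperfect information, which are the games of memory $m=0$ in [1]. In each of $T$ rounds both players act, and a public outcome is drawn from a law that depends only on the two actions. The defender receives and observes a payoff in $[0,1]$.

There are $N\ge2$ *experts*, each prescribing an action for every round. These include the fixed strategies of the repeated game and plans such as inspecting once a week. These restrictions isolate the effect of turnover. With $m\ge1$ the game itself can charge for switches, and experts with internal state raise separate obstacles [16].

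We assume $KN\le T$. The notation $\tilde O,\tilde\Omega$ hides powers of $\log T$.

A *bandit algorithm* runs for $M$ steps on fixed vectors $x_1,\dots,x_M\in[0,1]^N$. In step $b$ it announces a distribution $\pi_b$, draws $I_b\sim\pi_b$ with fresh randomness, and sees $x_b(I_b)$. Write
$$\mathrm{Reg}(i)=\sum_b\bigl(x_b(i)-x_b(I_b)\bigr),\qquad \mathrm{Path}=\sum_{b\ge2}d_{TV}(\pi_b,\pi_{b-1}).$$
We use four known facts.

**(F1)** Exp3, run on losses with rate $\eta=\sqrt{\ln N/(NM)}$, has $\mathbb E\,\mathrm{Reg}(i)=O(\sqrt{NM\ln N})$ [17]. Only the played arm loses probability, and it loses at most $\eta$, so $\mathrm{Path}\le\sqrt M$. For $M\ge N$, every algorithm has worst-case expected regret $\Omega(\sqrt{NM})$ [4].

**(F2)** On any $\ell$ loss vectors with entries in $[-\kappa,\kappa]$, Hedge over $e^H$ hypotheses has regret $O(\kappa\sqrt{\ell H})$ [18].

**(F3)** Run Fixed Share over at most $T^2$ hypotheses, with rate $1/(\kappa\sqrt\ell)$ and share $1/T$, on at most $\ell\le T$ such vectors. Its regret against any sequence of hypotheses with $z$ changes is $O((z+1)\kappa\sqrt\ell\log T)$ [11, 18].

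**(F4)** [3, Figure 1 and Theorem 2] Let $T'\ge\max\{N,6\}$ and $\varepsilon=(N/T')^{1/3}/(9\log_2T')$. There are a random arm $\chi$ and random losses in $[0,1]$ such that, in each of $T'$ rounds, the loss of every arm exceeds that of $\chi$ by an amount in $[0,\varepsilon]$. For every bandit player, regret plus the number of switches has expectation at least $0.09\,\varepsilon T'$. Here the first round counts as a switch.

## 4 Definition of Regret

### 4.1 Adversary Model

A *calendar* $S=\{1=s_1<s_2<\cdots\}$ is a set of *turnovers*, fixed before play. The intervals $[s_j,s_{j+1})$ are *stays*, and each has length at most $K$. An adversary is *$S$-adaptive* if her action depends only on the round number and on the outcomes seen in the current stay. If every stay has length $k+1$, this is the $k$-adaptive adversary of [1].

Let $\mathcal C(K,r)$ be the set of calendars in which, for some $k<K$, all but at most $r$ stays have length $k+1$. The other stays are *irregular*.

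### 4.2 Regret with a Hidden Calendar

Let $P(D,A)$ be the expected total payoff of defender $D$ against adversary $A$.

**Definition 1.** The regret of $D$ on a set $\mathcal S$ of calendars is
$$R(D,\mathcal S)=\sup_{S\in\mathcal S}\ \sup_{A\text{ is }S\text{-adaptive}}\ \max_{i\le N}\bigl(P(i,A)-P(D,A)\bigr).$$

The defender knows $\mathcal S$ and $T$, but not $S$. The hypothetical adversary $A_k$ of [1] is a $k$-adaptive strategy. Hence $R(D,\mathcal C(K,0))/T$ bounds the average regret of a run of $D$ against $A_k$, for all $k<K$ at once.

For upper bounds we may fix the random coins of the adversary and of the outcomes. The payoff in round $t$ is then a function of the experts followed since the last turnover. Let $u_t(i)$ be its value when all of them equal $i$.

## 5 Audit Example

In the speeding game of [1], a police chief earns at least $0.7$ on a day when the tourist obeys the limit, and at most $0.2$ when she speeds. Let one expert inspect on odd days and another on even days. Suppose that a tourist who sees two consecutive days of low inspection speeds for the rest of her visit.

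Either expert deters every tourist. A change of expert, however, can produce two lax days in a row. This is harmless if a turnover separates the two days, and costs $\Omega(K)$ if they fall early in a long visit. Other tourists may react to other patterns, so the turnovers are the only times that are always safe.

## 6 Hardness Results

In the game $G_N$ the defender picks $i\in[N]$, the adversary picks $a\in\{0,1\}^N$, the payoff is $a[i]$, and the outcome is $i$. The experts are the constant actions. Assume $K\ge3$.

**Theorem 1.** *For $0\le r\le T/K$, every defender in $G_N$ has*
$$R(D,\mathcal C(K,r))=\tilde\Omega\bigl(\sqrt{KT}\,(N^{1/2}+N^{1/3}r^{1/6})\bigr).$$

**Theorem 2.** *For every $H\ge0$ there is a set $\mathcal S$ of at most $e^H$ calendars on which every defender in $G_N$ has*
$$R(D,\mathcal S)=\tilde\Omega\bigl(\min\{\sqrt{KT}\,(N(N+H))^{1/4},\ (KN)^{1/3}T^{2/3}\}\bigr).$$

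In both proofs the adversary punishes a badly timed switch so lightly that the defender cannot learn the calendar.

**Calendar.** Cut time into $M=\lfloor T/c\rfloor$ *cells* of $c=\lfloor K/3\rfloor$ rounds. Leftover rounds pay zero. Take random signs $\sigma_1,\dots,\sigma_{\lceil M/2\rceil}$, and repeat the last sign beyond the horizon. A stay starts at cell $2j-1$ if $\sigma_j=1$, and at cell $2j$ otherwise. Cell 1 always starts a stay. Every stay lasts one, two or three cells.

**Rewards.** Let $\delta\le1/4$ be the reciprocal of an integer. Apply (F4) with $T'=M/\delta$, and let $x_t(i)$ be one minus the average loss of arm $i$ in the $t$-th group of $1/\delta$ rounds. Then
$$\varepsilon M=\frac{(\delta N)^{1/3}M^{2/3}}{9\log_2(M/\delta)}.\tag{1}$$

**Adversary Strategy.** Let $I_t$ be the defender's first action in cell $t$. A *switch* is a cell $t\ge2$ with $I_t\ne I_{t-1}$. It is *penalized* if cell $t$ does not start a stay. Let $Y_t$ be a random bit of mean $1/2-\delta$ at a penalized switch, and of mean $1/2$ otherwise.

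All rounds of cell $t$ pay the same bit. A fair coin decides whether this bit is $Y_t$ or a Bernoulli variable of mean $x_t(I_t)$. The adversary implements this by playing a suitable vector in the first round of the cell and a constant vector afterwards. She needs $I_{t-1}$ only when cell $t-1$ belongs to her own stay.

**Analysis.** Let $W$ count switches, let $X$ count penalized switches, and put $W_0=\lceil\varepsilon M/\delta\rceil$. Call the law of $\sigma$ *hiding* if every defender has
$$\mathbb EX\ge\tfrac16\,\mathbb E\min(W,W_0)-1.$$
The following claims hold once $M$ exceeds an absolute constant. They are proved in Appendix A.

**Claim 1.** *If the law of $\sigma$ is hiding, every defender has regret $\Omega(c\,\varepsilon M)$ on the calendars in its support.*

**Claim 2.** *Let $1\le r\le M/2$. Split the signs into $r$ consecutive groups of nearly equal size, and give each group one independent uniform sign. This law is hiding for some $\delta=\Theta(\sqrt{r/(M\ln M)})$.*

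**Claim 3.** *Let $d\ge1+\log_2M$ be even. Any $d$-wise independent uniform signs are hiding if $\delta^2W_0\le d/100$.*

*Proof of Theorems 1 and 2.* Even with a known calendar, the adversary can make each cell act as one bandit step. So (F1) gives the bound $\Omega(c\sqrt{NM})=\Omega(\sqrt{KNT})$. This also settles the cases where $M$ is bounded, $r=0$, or $H=O(\log^2T)$.

In Claim 2, all but at most $r$ stays last two cells. Claim 1 and (1) give regret $\tilde\Omega(cN^{1/3}r^{1/6}\sqrt M)$, which proves Theorem 1.

For Theorem 2, let $d$ be the largest even integer with $(2M)^d\le e^H$. Take a random polynomial of degree less than $d$ over a field of characteristic two and size in $[M,2M]$. One bit of each value gives $d$-wise independent signs with support at most $e^H$. We have $\delta^2W_0\le\delta^2+\delta^{4/3}N^{1/3}M^{2/3}$, so Claim 3 applies for some
$$\delta=\Theta\bigl(\min\{1,\ d^{3/4}N^{-1/4}M^{-1/2}\}\bigr).$$
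Claim 1 and (1) give regret $\tilde\Omega(c\min\{N^{1/3}M^{2/3},(dN)^{1/4}\sqrt M\})$. ∎

## 7 Regret Minimization Algorithms

Section 7.1 reduces the game to an ordinary bandit problem and matches Theorem 2. Section 7.2 gives the bandit algorithm needed to match Theorem 1. The claims are proved in Appendix B.

### 7.1 Reduction to an Oblivious Adversary

**Theorem 3.** *For every set $\mathcal S$ of at most $e^H$ calendars there is a defender with*
$$R(D,\mathcal S)=\tilde O\bigl(\min\{\sqrt{KT}\,(N(N+H))^{1/4},\ (KN)^{1/3}T^{2/3}\}\bigr).$$

Suppose the defender holds a distribution $q$ for the position of the next turnover. The next claim tells him when to switch, and how to share the blame for later payoffs among the possible positions. Put $\kappa=2K(1+\ln 2K)$.

**Claim 4.** *For every distribution $q$ on $[K]$ there is $s\in[K]$ with $q([s,t])\ge(t-s+1)/(2K)$ for all $s\le t\le2K$. Define*
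$$\Phi(v;y)=\mathbf 1[v\ge s]\sum_{t=v}^{2K}\frac{y_t}{q([s,t])}.$$
*Then $\sum_vq(v)\Phi(v;y)=\sum_{t=s}^{2K}y_t$ for every real vector $y$. If $y\in[0,1]^{2K}$, then $0\le\Phi(v;y)\le\kappa$.*

**Slots.** Fix an even $L\ge4K$ and cut time into $M=\lfloor T/L\rfloor$ *slots* of $L$ rounds. In each slot a fair coin makes one half *dirty* and the other *clean*. In slot 1 the first half is always dirty, and $I_1$ is followed from the start.

Step $b$ of a bandit algorithm begins with the dirty half of slot $b$. The defender changes from $I_{b-1}$ to $I_b$ within the first $K$ rounds of that half.

Let $x_b(i)$ be $1/L$ times the sum of $u_t(i)$ over the clean halves between this dirty half and the next. There are at most two such halves. Any effect of the switch has expired before they begin, so the defender observes $x_b(I_b)$. Given the coins, the vectors $x_b$ are fixed.

**The Calendar Test.** When it announces $\pi_b$, the bandit algorithm also declares step $b$ *busy* or *idle*. In an idle step $\pi_b$ must be a point mass. If step $b-1$ is idle, any switch in slot $b$ is made at the start of the dirty half.

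If step $b-1$ is busy, the defender uses a distribution $w_b$ on calendars, *chosen before $I_{b-1}$ is drawn*. For each half $h$ of slot $b$, let $v_h(S')\in[K]$ be the position of the first turnover of calendar $S'$ in that half. Apply Claim 4 to the law of $v_h$ under $w_b$, obtaining $s_h$ and $\Phi_h$. The defender switches at position $s_h$ of the dirty half. With $y^h$ denoting the first $2K$ payoffs observed in half $h$, he charges each calendar the loss
$$Z_b(S')=\Phi_{\rm clean}\bigl(v_{\rm clean}(S');y^{\rm clean}\bigr)-\Phi_{\rm dirty}\bigl(v_{\rm dirty}(S');y^{\rm dirty}\bigr)\in[-\kappa,\kappa].$$

**Claim 5.** *If $S$ is the true calendar, the defender's regret against expert $i$ is at most*
$$2L\,\mathbb E\,\mathrm{Reg}(i)+(2L+4\kappa)\,\mathbb E\,\mathrm{Path}+\mathbb E\sum_{b:\ b-1\text{ busy}}\bigl(\langle w_b,Z_b\rangle-Z_b(S)\bigr)+O(L).$$

*Proof of Theorem 3.* Use Exp3 and declare every step busy. Obtain $w_b$ from two copies of Hedge over $\mathcal S$, one for even slots and one for odd slots. Then $w_b$ depends only on slots up to $b-2$, as required. By Claim 5, (F1) and (F2), the regret is
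$$\tilde O\bigl(\sqrt{NTL}+K\sqrt{HT/L}\bigr).$$
Taking $L=\Theta(K\sqrt{1+H/N})$ gives the first bound.

With arbitrary weights, the sum in Claim 5 is at most $2\kappa M$. Taking $L=\Theta((K^2T/N)^{1/3})$ then gives the second bound, which is that of [2] and needs no list. If either choice has $L>T$, the corresponding bound is trivial. ∎

### 7.2 Efficient Regret Minimization with Irregular Stays

**Theorem 4.** *There is a defender, running in time polynomial in $T$, with*
$$R(D,\mathcal C(K,r))=\tilde O\bigl(\sqrt{KT}\,(N^{1/2}+N^{1/3}r^{1/6})\bigr).$$

Counting calendars and applying Theorem 3 would give $r^{1/4}$. To obtain $r^{1/6}$ we exploit the fact that consecutive switches are cheaper than scattered ones.

Set $L=4K$ and let $n$ be a power of two, chosen below. A *burst* is a maximal interval of busy steps. Step $b-1$ is *exceptional* if slot $b$ meets an irregular stay. There are at most $2r$ exceptional steps, and they are fixed before play. Define
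$$\mathrm{Cost}=\mathrm{Path}+\sum_{\text{bursts }\beta}\Bigl(\sqrt{|\beta|}+\frac{|\beta|}{n}\Bigr)+n\cdot\#\{\text{busy exceptional steps}\}.$$

**Claim 6.** *The weights $w_b$ can be computed efficiently so that the regret against expert $i$ is at most $2L\,\mathbb E[\mathrm{Reg}(i)+\Gamma\,\mathrm{Cost}]+O(L)$, for some $\Gamma=\Theta(\log^2T)$.*

**Parameters.** Put $\Lambda=\lceil C\ln T\rceil$ and $\Upsilon=C\,\Gamma\ln^2T$, where $C$ is a large constant. We may assume $r\ge\Upsilon^3N$, since raising $r$ to this value changes the claimed bound only by logarithmic factors. We may also assume $r\le M/(4\Upsilon^2)$, since otherwise the second bound of Theorem 3 suffices.

Let $n$ be the largest power of two with $n^2r\le M$. Put $J=1+\log_2n$ and $\lambda_0=(N/(nM))^{1/3}$. Then
$$n\ge\Upsilon,\qquad\lambda_0n\le1/\Upsilon,\qquad Nn^2\le M,\qquad n\le\lambda_0M.\tag{2}$$

**Duels.** A *duel* has an ordered pair of arms $(i,j)$ and an integer position, which tends to rise when $j$ outperforms $i$. Play is divided into *epochs*. An epoch has a rate $\lambda\le1/(\Upsilon n)$ and a distribution $p$ on arms. For each pair $(i,j)$ it creates independent Poisson numbers of duels of two kinds:

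- *Founders* are present at the start. Their mean number at each position $1,\dots,n-1$ is $\lambda p_ip_j/2$.
- *Entrants* arrive at position $0$. Their mean number in each step is $\lambda p_ip_j$.

An entrant's *peak* is the highest position it has reached. Its *lean* $\omega$ is the fraction of the $J$ numbers $1,2,4,\dots,n$ that exceed its peak. Founders have lean $0$.

> **Algorithm: Epoch$(p,\lambda)$.** Draw a default arm from $p$. Then repeat:
>
> 1. Admit this step's entrants. *Abort* if more than $\Lambda$ duels are present, or if more than $\Lambda n$ entrants have arrived in this epoch. Otherwise the step is *played*. It is busy if some duel is present.
> 2. Select at most one duel, each with probability $1/\Lambda$. If none is selected, play the default arm.
> 3. If a duel $(i,j)$ is selected, play $j$ with probability $a=1/2+\omega/4$, and otherwise play $i$. On seeing reward $x$, move the duel by a random $\xi\in\{\pm1\}$. The mean of $\xi$ is $x/(4a)$ in the first case and $-x/(4(1-a))$ in the second.
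> 4. Remove all duels whose position is outside $\{1,\dots,n-1\}$.
> 5. Stop, discarding all duels, if an entrant has just reached $n$, if $\tau=n^2+\lceil1/\lambda\rceil$ steps have been played, or if the horizon is reached.

Whatever its lean, a duel selected in step $t$ moves with mean $(x_t(j)-x_t(i))/4$. After an abort the algorithm plays one arm for the rest of the game.

The lifetimes of the duels and the length of the epoch both depend on the rewards. The key fact is that the sampling is nevertheless unbiased, up to a negligible error.

**Claim 7.** *Condition on the start of an epoch, and let $\rho_t$ be the probability that it plays step $t$.*

*(a) The epoch aborts with probability at most $T^{-10}$.*

*(b) For each position $z$, the expected number of duels that take part in step $t$ at position $z$ is at most $\lambda\rho_t$.*

*(c) Let $P_t(i,j)$ be the probability that step $t$ is played and selects a duel with pair $(i,j)$. With $\varphi=\lambda(n+1)/\Lambda$,*
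$$\bigl|P_t(i,j)+P_t(j,i)-\varphi p_ip_j\rho_t\bigr|\le\varphi p_ip_jT^{-10}.$$

**Updating Weights.** Let $G\in\mathbb R^N$ be the sum of $\xi\,(e_j-e_i)$ over all moves of the epoch, and put $g_i=G_i/p_i$. The next epoch uses
$$p'=\arg\max_{y\text{ in the simplex}}\ \eta\langle y,g\rangle-\Delta(y,p),\qquad\Delta(y,p)=\sum_i\Bigl(\frac{y_i}{p_i}-1-\ln\frac{y_i}{p_i}\Bigr),$$
where $\eta=\sqrt{N/(n\lambda M)}/(6\Lambda)$.

**Phases.** A *phase* starts with uniform $p$ and runs epochs at a fixed rate $\lambda$. Let $\Pi$ be the sum of the peaks of its entrants. The phase ends after the first epoch that leaves $\Pi\ge\Upsilon^2\lambda M$, and then $\lambda$ is doubled. The first rate is $\lambda_0$. Once $\lambda>1/(\Upsilon n)$, the algorithm runs Exp3 to the end, with all steps busy.

In the next two claims, expectations are conditional on the start of a phase, and all quantities refer to that phase.

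**Claim 8.** $\ \mathbb E\,\mathrm{Reg}(i)\le\tilde O(\lambda_0M)+\lambda M-\mathbb E\,\Pi/J.$

**Claim 9.** $\ \mathbb E\,\mathrm{Cost}\le\mathbb E\,\Pi/\Upsilon+O(\Upsilon\lambda M\log T)$, *with an implied constant that does not depend on $C$.*

*Proof of Theorem 4.* Cutting bursts at phase boundaries can only increase Cost, and each boundary adds at most 1 to Path. Aborts contribute $O(1)$ in expectation, by Claim 7(a). For large $C$, Claims 8 and 9 show that a phase of rate $\lambda$ has
$$\mathbb E[\mathrm{Reg}(i)+\Gamma\,\mathrm{Cost}]\le\tilde O(\lambda_0M)+f(\lambda)-\frac{\mathbb E\,\Pi}{2J},\qquad f(\lambda)=\frac{\Upsilon^2\lambda M}{4J}.$$

By (F1), (2) and $nr\le M/n$, the final Exp3 stage has $\mathbb E[\mathrm{Reg}(i)+\Gamma\,\mathrm{Cost}]=O(\Gamma M/n)$. It starts with $\lambda>1/(\Upsilon n)$, so this too is at most $f(\lambda)$.

A phase has a successor only if $\Pi\ge\Upsilon^2\lambda M$, that is, only if $\Pi/(2J)\ge f(2\lambda)$. Thus each term $f$ after the first is cancelled by the preceding phase. There are $O(\log T)$ phases, so the total is
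$$\tilde O(\lambda_0M)+f(\lambda_0)=\tilde O\bigl(N^{1/3}r^{1/6}\sqrt M\bigr).$$
Claim 6, with $L=4K$, gives the theorem. ∎

## 8 Open Questions

We have found the price of hidden turnover for nearly periodic calendars and for worst-case lists. Several questions remain.

1. Which property of a set of calendars determines its minimax regret? Theorems 2 and 4 show that its size does not.
2. Can the bound of Theorem 4 be attained without knowing $r$?
3. What are the exact logarithmic factors?
4. What happens when several adversaries with overlapping stays are present at once?

## A Hardness Reduction: Proof of Claims

*Proof of Claim 1.* Let $R_x=\mathbb E\sum_t(x_t(\chi)-x_t(I_t))$. Each summand lies in $[0,\varepsilon]$. The defender's expected regret against $\chi$ is $\frac c2(R_x+\delta\,\mathbb EX)$.

A bandit player for (F4) can simulate the defender, the signs and the adversary's coins, holding $I_t$ throughout the $t$-th group of rounds. Let him stop switching after $W_0$ switches. This raises $R_x$ by at most
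$$\varepsilon M\Pr[W>W_0]\le\delta\,\mathbb E\min(W,W_0).$$
Multiplying (F4) by $\delta$ therefore gives
$$R_x+2\delta\,\mathbb E\min(W,W_0)+\delta\ge0.09\,\varepsilon M.$$
Since $R_x\ge0$ and the law is hiding,
$$R_x+\delta\,\mathbb EX\ge\tfrac1{12}(0.09\,\varepsilon M-\delta)-\delta.$$
By (1), this is $\Omega(\varepsilon M)$ for large $M$. Finally, fix the signs, rewards and adversary's coins by averaging. ∎

For the next two proofs, condition on all randomness except $\sigma$ and the bits $Y_t$. The defender's actions are then functions of the *transcript* $Y_1,Y_2,\dots$. A switch in cell $t$ is penalized under exactly one value of $\sigma_{\lceil t/2\rceil}$. The log-likelihood ratio that its bit gives between the two values is $\pm\ln(1\pm2\delta)$, of absolute value at most $4\delta$. All other bits have a law that does not depend on $\sigma$.

*Proof of Claim 2.* A group covers $O(M/r)$ cells. The posterior log-odds of its sign is a sum of at most that many terms. Each term is bounded by $4\delta$ and has conditional mean $O(\delta^2)$ given $\sigma$ and the past.

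Take $\delta=1/\lceil C'\sqrt{(M/r)\ln M}\rceil$ for a large constant $C'$. By Azuma's inequality and a union bound, all the log-odds stay in $[-1,1]$ with probability at least $1-1/M$. A switch made while the relevant log-odds lies in $[-1,1]$ is penalized with conditional probability at least $1/(1+e)>1/4$. Since $W\le M$, we get $\mathbb EX\ge(\mathbb EW-1)/4$. ∎

*Proof of Claim 3.* Fix a partial transcript $y$ with at most $W_0$ switches. Its likelihood is proportional to $\exp(\sum_j\beta_j\sigma_j)$, where each switch contributes at most $2\delta$ in absolute value to one coefficient. Each coefficient involves at most two switches, so
$$v:=\sum_j\beta_j^2\le8\delta^2W_0\le0.08\,d.$$

Fix $j$ and put $U=\sum_{j'\ne j}\beta_{j'}\sigma_{j'}$. Let a subscript $0$ refer to fully independent signs. As $d-1$ is odd, $e^U\ge\sum_{a<d}U^a/a!$. Given $\sigma_j$, this polynomial has the same mean as under full independence.

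Under full independence the odd moments vanish, and $\mathbb E_0U^{2a}/(2a)!\le(v/2)^a/a!$. For $a\ge d/2$ this is at most $(ev/d)^a\le4^{-a}$. These terms sum to at most $2^{1-d}\le1/M$, while $\mathbb E_0e^U\ge1$. Therefore
$$\Pr[y,\ \sigma_j=s]\ge(1-1/M)\,{\Pr}_0[y,\ \sigma_j=s]\qquad(s=\pm1).\tag{3}$$

With independent signs, at most one earlier bit concerns the sign relevant to a given switch. So each switch is penalized with conditional probability at least $1/3$. Summing (3) over the transcripts that lead to one of the first $W_0$ switches gives $\mathbb EX\ge\frac16\mathbb E_0\min(W,W_0)$.

By (3), the two laws of the transcript stopped at switch $W_0$ are within $1/M$ in total variation. Hence $\mathbb E_0\min(W,W_0)\ge\mathbb E\min(W,W_0)-1$. ∎

## B Regret Minimization Algorithms: Proof of Claims

### B.1 The Reduction

*Proof of Claim 4.* Let $F(t)=q([1,t])-t/(2K)$ for $0\le t\le2K$, and let $s-1$ be its smallest minimizer. Since $F(0)=0$ and $F\ge0$ on $[K,2K]$, we have $s\le K$. The inequality $F(t)\ge F(s-1)$ is the first assertion. Exchanging the sums over $v$ and $t$ gives the identity. Finally, $\Phi\le\sum_{t=s}^{2K}2K/(t-s+1)\le\kappa$. ∎

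*Proof of Claim 5.* Let $U_b(i)$ be the sum of $u_t(i)$ over slot $b$, and $V_b(i)$ the sum over its clean half. Let $Y_b$ now denote the payoff earned in slot $b$. Up to $O(L)$, the regret is
$$\sum_{b\ge2}\mathbb E\bigl[U_b(i)-\langle\pi_{b-1},U_b\rangle\bigr]+\sum_{b\ge2}\mathbb E\bigl[\langle\pi_{b-1},U_b\rangle-Y_b\bigr].\tag{4}$$

The coin of slot $b$ is independent of $\pi_{b-1}$, so in the first sum we may replace $U_b$ by $2V_b$. The clean half of slot $b$ belongs to step $b-1$ or to step $b$. In the second case, replacing $\pi_{b-1}$ by $\pi_b$ changes the term by at most $L\,d_{TV}(\pi_b,\pi_{b-1})$. So the first sum is at most
$$2L\,\mathbb E\,\mathrm{Reg}(i)+L\,\mathbb E\,\mathrm{Path}+O(L).$$

For the second sum, condition on the history just before $I_{b-1}$ is drawn. This fixes $\pi:=\pi_{b-1}$, the weights $w_b$, and whether step $b-1$ is busy. When $I_b$ is drawn, draw an arm $I'\sim\pi$ maximally coupled with it. Then $I_{b-1}$, $I'$ and the coin of slot $b$ are independent. Let $Y',Z'$ be the values of $Y_b,Z_b$ that would result from using $I'$ in place of $I_b$.

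If step $b-1$ is idle, then $I'=I_{b-1}$ and $Y'=\langle\pi,U_b\rangle$.

Suppose it is busy. Given that half $h$ is clean, its expected payoff vector in this imaginary slot is $\bar u^h=(\langle\pi,u_t\rangle)_{t\in h}$. Given that it is dirty, write the expected vector as $\bar u^h-\theta^h$.

The entry $\theta^h_t$ is zero whenever the switch does not separate round $t$ from the start of its stay. This holds for $t<s_h$ and for $t>2K$. It also holds for all $t\ge v_h(S)$ if $v_h(S)\ge s_h$. By linearity,
$$\mathbb EZ'(S')=\tfrac12\sum_h\Phi_h\bigl(v_h(S');\theta^h\bigr)\quad\text{for every calendar }S'.$$
It follows that $\mathbb EZ'(S)=0$. By Claim 4,
$$\mathbb E\langle w_b,Z'\rangle=\tfrac12\sum_h\sum_t\theta^h_t=\langle\pi,U_b\rangle-\mathbb EY'.$$

Returning from $I'$ to $I_b$ changes $Y'$ by at most $L$, and changes $\langle w_b,Z'\rangle-Z'(S)$ by at most $4\kappa$. The two arms differ with probability $\mathbb E\,d_{TV}(\pi_b,\pi_{b-1})$. Summing over $b$ bounds the second sum in (4) as required. ∎

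*Proof of Claim 6.* As hypotheses, use the at most $K^2$ calendars that consist of round 1 and a residue class with modulus at most $K$. Cut each burst online into pieces of nominal lengths $1,2,4,\dots,n^2,n^2,\dots$. Assign slot $b$ to the piece containing step $b-1$. In each piece start two fresh copies of Fixed Share, one for each parity of $b$, tuned to the nominal length $\ell$.

On consecutive slots that meet no irregular stay, $S$ agrees with a single hypothesis. So in a piece with $z$ exceptional steps, some sequence of hypotheses with at most $z$ changes has total loss within $2\kappa z$ of that of $S$. By (F3), the piece contributes $O((z+1)\kappa\sqrt\ell\log T)$ to the sum in Claim 5.

Over the pieces of a burst $\beta$ we have $\sum\sqrt\ell=O(\sqrt{|\beta|}+|\beta|/n)$, and always $z\sqrt\ell\le zn$. The claim follows since $\kappa=O(L\log T)$. ∎

### B.2 Duels

*Proof of Claim 7.* Number the steps of the epoch from 1.

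*A deterministic identity.* Fix a sequence $\zeta_1,\zeta_2,\dots\in\{-1,0,1\}$. Place mass $1/2$ on each of $1,\dots,n-1$. In step $t$, add mass 1 at position 0, shift everything by $\zeta_t$, and delete the mass outside $\{1,\dots,n-1\}$. Let $\mu_t(\zeta;z)$ be the mass at $z$ just before the shift, so that $\mu_t(\zeta;0)=1$ and $\mu_t(\zeta;n)=0$. Then
$$\mu_t(\zeta;z)+\mu_t(-\zeta;n-z)=1\qquad(0\le z\le n).\tag{5}$$
This is clear for $t=1$ and for $z\in\{0,n\}$. For interior $z$ it follows by induction, since $\mu_{t+1}(\zeta;z)=\mu_t(\zeta;z-\zeta_t)$. In particular $\mu_t\le1$, and the total masses for $\zeta$ and $-\zeta$ add up to $n+1$.

*Adding one duel.* The *type* of a duel consists of its pair, starting step and starting position. We use the Mecke equation [19, Theorem 4.1], which here is the identity $\mathbb E[\nu f(\nu)]=\alpha\,\mathbb Ef(\nu+1)$ for $\nu\sim\mathrm{Poisson}(\alpha)$. It lets us compute an expected sum over duels by adding one extra duel to the epoch and summing over its types, weighted by their means.

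Build the enlarged epoch from a run of the original one as follows. In a played step with $m<\Lambda$ original duels, none of them selected, *mark* the step with probability $1/(\Lambda-m)$. Given the past, a played step with $m<\Lambda$ is thus marked with probability $1/\Lambda$.

Let $\zeta^{ij}_t=0$ at unmarked steps. At marked steps, let it be an independent sign of mean $(x_t(j)-x_t(i))/4$. An extra duel with pair $(i,j)$ is selected at the marked steps and moves by $\zeta^{ij}$. As long as the enlarged epoch continues, this gives its duels the correct joint law and leaves the original duels unchanged.

All types with pair $(i,j)$ can use the same sequence. Their total weight at position $z$ in step $t$ is then $\lambda p_ip_j\,\mu_t(\zeta^{ij};z)$. Given the original run and the marks, $\zeta^{ji}$ has the law of $-\zeta^{ij}$.

Let $\mathcal R_t$ be the event that the original epoch plays step $t$. Let $\mathcal N$ be the event that it ever has at least $\Lambda$ duels present, or at least $\Lambda n$ arrivals. An extra duel that is still present has not reached $n$, so it can affect termination only by causing an abort. Hence, when the extra duel survives to step $t$,
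$$\mathcal R_t\setminus\mathcal N\ \subseteq\ \{\text{the enlarged epoch plays step }t\}\ \subseteq\ \mathcal R_t.\tag{6}$$

*Part (b)* follows from (6) and $\mu_t\le1$.

*Part (a).* Let $a_t(m)$ be the probability that the epoch reaches step $t$ and has $m$ duels after the arrivals. Adding one duel gives $m\,a_t(m)\le\lambda n\,a_t(m-1)$. Since $\lambda n\le1$, we get $a_t(m)\le1/m!$. The number of entrants is at most a Poisson variable of mean $\lambda\tau\le3n$. Therefore, for large $C$,
$$\Pr[\mathcal N]\le\frac{2M}{\Lambda!}+\Bigl(\frac{3e}\Lambda\Bigr)^{\Lambda n}\le\frac{T^{-10}}{\Lambda+1}.$$
An abort implies $\mathcal N$.

*Part (c).* By (5) and (6), the ratio $(P_t(i,j)+P_t(j,i))/(\lambda p_ip_j(n+1))$ is within $\Pr[\mathcal N]$ of the probability that step $t$ is played and marked. That probability is within $\Pr[\mathcal N]/\Lambda$ of $\rho_t/\Lambda$. Now apply the bound on $\Pr[\mathcal N]$. ∎

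For the last two proofs, let a phase have $Q$ epochs, $A$ entrants and $B$ founders, counting only duels that take part in a played step. Each step belongs to at most one epoch, so Claim 7(b) gives
$$\mathbb E\,\#\{\text{duels of the phase at position }z\text{ in step }t\}\le\lambda\quad\text{for all }z,t.\tag{7}$$
Taking $z=0$ shows that $\mathbb EA\le\lambda M$.

Every epoch but the last either has $\tau$ steps or adds at least $n$ to $\Pi$. Hence $Q\le Q_0:=1+M/\tau+\Upsilon^2\lambda M/n$. An epoch has at most $\lambda n$ founders in expectation. Using (2), $\lambda n\le1/\Upsilon$ and $1+\lambda n^2\le\lambda\tau$, we obtain
$$\mathbb E[Q+nB]\le(1+\lambda n^2)Q_0\le5\Upsilon\lambda M.\tag{8}$$

*Proof of Claim 8.* Let $p^t$ be the distribution of the epoch containing step $t$. We compare the reward earned with $\sum_t\langle p^t,x_t\rangle$, and then compare this sum with a fixed arm.

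*The reward earned.* The default arm is independent of the duels of its epoch. So a step with no selected duel earns $\langle p^t,x_t\rangle$ in expectation. A selected duel earns $\frac12(x_t(i)+x_t(j))+\mathbb E[\omega\xi]$. The first term is symmetric in $i$ and $j$, so by Claim 7(c) it also averages to $\langle p^t,x_t\rangle$, with total error $O(1)$.

For one entrant, $\sum\omega\xi$ is the average, over $h\in\{1,2,4,\dots,n\}$, of its position when it first reaches $h$ or is removed. This position is $h$ if $h$ is at most the peak, and is at least $-1$ otherwise. The powers of two that do not exceed the peak sum to at least the peak. So $\sum\omega\xi\ge\text{peak}/J-1$, and
$$\mathbb E\sum_t\bigl(\langle p^t,x_t\rangle-x_t(I_t)\bigr)\le\lambda M-\mathbb E\,\Pi/J+O(1).\tag{9}$$

*The estimates.* Conditionally on the start of an epoch,
$$\mathbb EG_j=\tfrac14\sum_t\sum_i\bigl(P_t(i,j)+P_t(j,i)\bigr)\bigl(x_t(j)-x_t(i)\bigr).$$
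By Claim 7(c),
$$\frac4\varphi\,\mathbb Eg_j=\mathbb E\sum_{t\in\text{epoch}}\bigl(x_t(j)-\langle p,x_t\rangle\bigr)+O(T^{-9}).\tag{10}$$
Also, $\langle p,g\rangle=\sum_jG_j=0$.

Let $\Sigma$ be the sum of the absolute net displacements of the epoch's duels. An entrant that leaves at the bottom has displacement $0$ or $-1$, and there are at most $\Lambda n$ entrants. The remaining duels are at most $\Lambda$ founders and at most $\Lambda$ entrants present in the last played step. Hence
$$\|G\|_\infty\le\Sigma\le3\Lambda n,\qquad\|G\|_2^2\le2\Sigma^2\le6\Lambda n\,\Sigma.$$

A positive displacement of an entrant is at most its peak. Treating the last epoch separately, the values of $\Sigma$ in the phase therefore sum to at most $A+nB+\Upsilon^2\lambda M+3\Lambda n$. By (2) and (8),
$$\mathbb E\sum_{\text{epochs}}\|G\|_2^2=\tilde O(n\lambda M).\tag{11}$$

*The update.* We have $\eta\le\lambda_0/(6\Lambda)$, so $\eta\|G\|_\infty\le1/2$. For any positive distribution $y$, optimality of $p'$ gives
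$$\eta\langle y-p,g\rangle=\Delta(y,p)-\Delta(y,p')+\bigl[\eta\langle p'-p,g\rangle-\Delta(p',p)\bigr].$$
Maximizing the bracket over all positive vectors $p'$ bounds it by
$$\sum_j\bigl(-\eta G_j-\ln(1-\eta G_j)\bigr)\le\eta^2\|G\|_2^2.$$

Let $y$ mix the comparison arm $i$ with weight $1/T$ of the uniform distribution. Then $\Delta(y,\text{uniform})\le N\ln T$. Summing over epochs and using (10) and (11),
$$\mathbb E\sum_t\bigl(x_t(i)-\langle p^t,x_t\rangle\bigr)\le\frac4\varphi\Bigl(\frac{N\ln T}\eta+\eta\,\tilde O(n\lambda M)\Bigr)+O(1)=\tilde O\Bigl(1+\sqrt{\frac{NM}{n\lambda}}\Bigr).$$
Since $\lambda\ge\lambda_0$, this is $\tilde O(\lambda_0M)$. Adding (9) proves the claim. ∎

*Proof of Claim 9.* The distribution $\pi_t$ changes only between epochs, when a duel arrives or leaves, and when a lean decreases. So $\mathrm{Path}\le Q+3(A+B)$, which has mean $O(\Upsilon\lambda M)$ by (8).

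By (7), each step has at most $\lambda n$ duels in expectation. Thus $\mathbb E\sum_\beta|\beta|/n\le\lambda M$. The exceptional steps contribute at most $n\cdot2r\cdot\lambda n\le2\lambda M$.

It remains to bound $\sum_\beta\sqrt{|\beta|}$. A burst is a union of lifetimes of duels, so this sum is at most $\sum_{\text{duels}}\sqrt{\text{life}}$. We split the duels into three classes.

- *Founders.* Since $\sqrt{\text{life}}\le n+\text{life}/n$, they contribute at most $n\,\mathbb EB+\lambda M=O(\Upsilon\lambda M)$.
- *Entrants with peak at least $\Upsilon\sqrt{\text{life}}$.* They contribute at most $\mathbb E\,\Pi/\Upsilon$.
- *Other entrants.* Consider those with lifetime in $[\ell,2\ell)$, where $\ell$ is a power of two. Each spends at least $\ell$ steps at positions below $\Upsilon\sqrt{2\ell}$. By (7), their expected number is $O(\Upsilon\lambda M/\sqrt\ell)$, so they contribute $O(\Upsilon\lambda M)$. There are $O(\log T)$ values of $\ell$.

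Adding these bounds proves the claim. ∎
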